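# The Price of Surrogate Losses in Proportionally Fair Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair federated learning (FL) algorithms balance the surrogate losses of clients, but are judged by client accuracies. We determine, up to absolute constants, how close this approach comes to proportional fairness (PF) in accuracy in the worst case. We consider $C$ classes, exact minimization of population losses over all models, and the best randomized decoding of forecasts into labels.

To every continuous, label-symmetric, strictly proper loss we attach an explicit number $\kappa$. Every inequality-averse objective, including FedAvg, AFL, $q$-FFL, TERM and PropFair, misses PF by a factor of at least $\kappa/10$ on some two-client instance. PropFair, with a suitable baseline and decoder, is within $12\kappa$ on every instance.

For cross-entropy, $\kappa=\Theta(\sqrt{C/\log C})$, while the factor for FedAvg is $(\frac12+o(1))\sqrt C$. In this case the lower bound extends to every rule that chooses client weights from the set of attainable loss vectors. The Brier loss gives $\Theta(C^{1/3})$, and pseudospherical losses of high order come arbitrarily close to exact PF.

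## 1 Introduction

In federated learning (FL, McMahan et al., 2017), one model serves many clients whose data disagree. Zhang et al. (2023) proposed to settle the disagreement by *proportional fairness* (PF, Kelly, 1997): no other model should offer a positive average relative gain in utility.

The utility they want is accuracy, and their experiments evaluate PF in accuracy. Since accuracy is hard to optimize, their algorithm *PropFair* maximizes $\sum_i p_i\log(M-f_i)$, where $f_i$ is the loss of client $i$ and $M$ is a baseline. Their theory concerns this surrogate objective. *How much proportional fairness in accuracy does the surrogate guarantee, and could another objective guarantee more?*

With one client and an unrestricted model class, minimizing cross-entropy also maximizes accuracy. With two clients, we show that the gap to PF can grow polynomially in the number of classes. Our contributions are as follows.

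- *Lower bound.* For each continuous, symmetric, strictly proper loss, no inequality-averse objective guarantees a factor below $\kappa/10$, whatever the decoder (Theorem 3.2). This covers all Kolmogorov means with convex generators, which Zhang et al. use to unify fair FL.
- *Optimality of PropFair.* With the right baseline and a randomized decoder, PropFair matches this bound up to a constant, for any number of clients (Theorem 3.3).
- *Choice of loss.* The best factor has order $\sqrt{C/\log C}$ for cross-entropy and $C^{1/3}$ for the Brier loss. No separable loss improves on the latter order, but non-separable losses do (Corollary 3.5).
- *Beyond scalarization.* For cross-entropy, the lower bound holds for every rule that chooses client weights from the attainable loss vectors, even under pure label shift. We also determine how the factor shrinks with the client losses (Theorem 4.1).

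These are worst-case results about population objectives. The upper bounds require exact minimization over all models. The lower bounds do not apply to methods that use client accuracies in the objective or the decoder.

**Notations.** Logarithms are natural, $C\ge2$, and $z_+=\max(z,0)$. We write $\Delta$ for the simplex on $[C]$ and $e_j$ for its vertices. The uniform distribution on $[r]$ is $U_r$, and $U=U_C$. The set $\mathrm{Top}_K(q)$ contains the $K$ most likely labels under $q$, with ties broken by index. The symbols $\asymp$ and $\Theta$ hide absolute constants, and $0\cdot\infty=0$.

## 2 A Framework for Loss-Based Fair FL

### 2.1 Proportional fairness in accuracy

An *instance* consists of a finite input set $\mathcal X$, client distributions $\mathcal D_1,\dots,\mathcal D_n$ on $\mathcal X\times[C]$, and positive weights $p_i$ that sum to one. Inputs that no client sees are discarded.

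A *classifier* $h:\mathcal X\to\Delta$ predicts label $y$ with probability $h_y(x)$. Its accuracy for client $i$ is $u_i(h)=\mathbb E_{\mathcal D_i}[h_y(x)]$, and its *PF ratio* is

$$
\rho(h)=\max_{h'}\sum_i p_i\frac{u_i(h')}{u_i(h)}.
$$

We set $\rho(h)=\infty$ if some $u_i(h)=0$. Thus $\rho(h)-1$ is the largest average relative gain over $h$. Accuracy vectors form a compact convex set, so the Nash bargaining solution has $\rho=1$ (Zhang et al., 2023, Proposition 3.1).

### 2.2 Surrogate losses

A *model* is any map $\theta:\mathcal X\to\Delta$ from inputs to forecasts. The loss of client $i$ is $f_i(\theta)=\mathbb E_{\mathcal D_i}[\ell(\theta(x),y)]$. We assume the following throughout.

**Assumption 2.1 (admissible loss).** The loss $\ell:\Delta\times[C]\to[0,\infty]$ is continuous, is unchanged by relabeling the classes, and satisfies $\ell(q,y)<\infty$ when $q_y>0$. It is *strictly proper*: for each $\eta\in\Delta$, the unique minimizer of $q\mapsto\sum_y\eta_y\ell(q,y)$ is $\eta$.

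We write $\ell_0=\ell(U,y)$ for the loss of a uniform guess.

### 2.3 Objectives and decoders

An objective $\Phi$ is *inequality-averse* if

$$
\Phi(f_1,\dots,f_n)\ge\sum_i p_if_i,\qquad\text{with equality whenever } f_1=\dots=f_n\le\ell_0 .
$$

It may depend on $p$ and take the value $\infty$. By Jensen's inequality, the class contains the Kolmogorov mean $\varphi^{-1}(\sum_ip_i\varphi(f_i))$ of every convex, strictly increasing $\varphi$. Examples of inequality-averse objectives are:

- FedAvg, $q$-FFL (Li et al., 2020), and TERM with positive tilt (Li et al., 2021);
- PropFair with $M>\ell_0$, and huberized PropFair with any parameters;
- AFL (Mohri et al., 2019), and the mean loss plus any nonnegative penalty that vanishes at equal losses.

A *decoder* maps the trained model, the weights $p$ and the client losses to a classifier. The *price* $\mathsf P(\Phi)$ is the supremum of $\rho$ over instances and minimizers of $\Phi$, with the infimum then taken over decoders.

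## 3 The Price of a General Loss

### 3.1 Why decode at random?

The standard decoder predicts the most likely label. It has no finite guarantee.

**Proposition 3.1 (argmax decoding).** *For $C\ge3$, there is a two-client instance on which every inequality-averse objective, followed by argmax decoding, gives accuracy zero to a client of weight at least $1/4$.*

### 3.2 Matching lower and upper bounds

Let $G(\eta)=\ell_0-\sum_y\eta_y\ell(\eta,y)$ be the loss saved by knowing the label distribution $\eta$. For integers $1\le k\le\sqrt C$, define

$$
\delta=\max_{r\in[C]}\frac rC\,G(U_r),\qquad
Q_k=\Big(1-\frac{k^2}C\Big)U+\frac{k^2}C\,U_k .
$$

For $b\ge\delta$, let

$$
\kappa(b)=\max\{k\le\sqrt C:\ G(Q_k)\le b\},\qquad \kappa=\kappa(\delta).
$$

The value $k=1$ always qualifies (Appendix A.1).

The distribution $Q_k$ hides a label worth $k/C$ in accuracy among $k$ equally likely labels, and $G(Q_k)$ is the trace that this leaves in the loss. Unrelated data can lower a client's loss by $\delta$ while adding at most $1/C$ to its accuracy. So $\kappa$ measures the largest conflict whose trace such data can cancel.

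**Theorem 3.2 (lower bound).** *For every decoder, there is an instance with two equally weighted clients and at most three inputs such that:*

1. *all inequality-averse objectives have the same unique minimizer, which gives the clients equal losses;*
2. *the decoded classifier has $\rho\ge\kappa/10$.*

Since the minimizers coincide, tuning the objective to the instance does not help, even with access to accuracies.

To match the bound, let $M=\ell_0+b$ with $b\ge\delta$, and let $K=\kappa(b)$. Given a forecast $q$, predict $y$ with probability

$$
\frac{(M-\ell(q,y))_+}{3Cb}+\frac{\mathbf 1\{y\in\mathrm{Top}_K(q)\}}{3K}.\tag{3.1}
$$

These numbers sum to at most one. Any remaining probability is spread uniformly.

**Theorem 3.3 (PropFair).** *Let $M=\ell_0+b$ with $b\ge\delta$. The objective $-\sum_ip_i\log(M-f_i)$, taken as $\infty$ if some $f_i\ge M$, has a unique minimizer on every instance, and*

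$$
\frac{\kappa(b)}6\le\mathsf P(\mathrm{PropFair})\le6\kappa(b)+6 .
$$

*The decoder (3.1) achieves the upper bound. In particular, $b=\delta$ gives a price of at most $12\kappa$.*

For FedAvg we also obtain the leading constant.

**Theorem 3.4 (FedAvg).** *For every admissible loss,*
$$
\tfrac12\sqrt C\le\mathsf P(\mathrm{FedAvg})\le\tfrac12\sqrt C+5C^{3/8}.
$$

### 3.3 Which loss should be used?

Call a loss *separable* if $G(\eta)=\sum_yg(\eta_y)$ for a convex function $g:[0,1]\to\mathbb R$. Cross-entropy and the Brier loss are separable.

**Corollary 3.5 (comparison of losses).**

1. *The best price among inequality-averse objectives has the order shown in Table 1.*
2. *Every separable loss has $\kappa\ge\lfloor(C/21)^{1/3}\rfloor$.*
3. *For the pseudospherical loss of order $\alpha\ge2$, PropFair with $M=1$ has price at most $C^{1/\alpha}$.*

**Table 1:** The best price for each loss. PropFair attains each order.

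| Loss | $\ell(q,y)$ | Best price |
|---|---|---|
| Cross-entropy | $-\log q_y$ | $\Theta(\sqrt{C/\log C})$ |
| Brier | $\lVert q-e_y\rVert_2^2$ | $\Theta(C^{1/3})$ |
| Pseudospherical, $\alpha\ge2$ | $1-(q_y/\lVert q\rVert_\alpha)^{\alpha-1}$ | $\Theta(C^{1/(\alpha+1)})$ |

With cross-entropy, the best inequality-averse objective improves on FedAvg only by a factor of order $\sqrt{\log C}$. Changing the loss alone leaves FedAvg at $(\frac12+o(1))\sqrt C$. Changing both brings the price arbitrarily close to one.

## 4 The Cross-Entropy Case

### 4.1 The role of the baseline

For cross-entropy, $\ell_0=\log C$ and $1/3\le\delta\le1/e$. Theorem 3.3 and Appendix A.6 give

$$
\mathsf P(\mathrm{PropFair})\asymp\sqrt{C\min\Big\{1,\frac{M-\log C}{\log C}\Big\}}\qquad\text{for } M\ge\log C+\tfrac1e.\tag{4.1}
$$

The convergence analysis of Zhang et al. (2023, Assumption 4.3) requires all losses to be at most $M/2$. If the model class contains the uniform guess, this forces $M\ge2\log C$. For such baselines, (4.1) has the same order as the price of FedAvg. Baselines below $\log C$, which they use with huberization in some experiments, remain subject to Theorem 3.2.

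### 4.2 General weighting rules and smaller losses

One might hope to do better by comparing each loss with the best loss that the client can attain. To cover such methods, define the *loss set*

$$
\mathcal F=\{z\in\mathbb R^n:\ z\ge(f_1(\theta),\dots,f_n(\theta))\text{ for some }\theta\}.
$$

A *weighting rule* maps $(\mathcal F,p)$ to a nonzero vector $\lambda\ge0$ and returns a minimizer of $\sum_i\lambda_if_i$. Since $\mathcal F$ is convex, any selection of a Pareto-optimal point from $(\mathcal F,p)$ has this form. No symmetry or continuity is required.

For $0\le L\le\log C$, put

$$
R=\sqrt{\frac{e^L\,(1+\log C-L)}{\log C}} .
$$

This quantity is at least one and increases with $L$ up to $\sqrt{C/\log C}$.

**Theorem 4.1 (cross-entropy at every loss level).**

1. *Let $\theta$ minimize the PropFair objective with $M=\log C+1$. Suppose that $L=\log C$, or that $f_i(\theta)\le L$ for all $i$. Let $h(x)$ be the equal mixture of $\theta(x)$ and the uniform distribution on $\mathrm{Top}_{\lfloor R\rfloor}(\theta(x))$. Then $\rho(h)\le10R$.*
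2. *For every weighting rule and every decoder, even one that sees $\mathcal F$, there is an instance with two equally weighted clients on which $\rho\ge R/200$. The clients share the distribution of the input given the label, and FedAvg gives them equal losses of at most $L$.*

The obstruction is therefore not confined to models that perform near chance. For $L\le\frac12\log C$, the factor has order $e^{L/2}$.

## 5 Examples

The constants above are not optimized. Two small cross-entropy instances show that the effect already appears with the label counts of CIFAR-10 and CIFAR-100. Each has one input, with label frequencies proportional to the masses in Table 2. Additional labels may be left unused.

**Table 2:** Entries give (number of labels) × (mass of each).

| Labels | $k$ | Heavy | Medium | Light | Lower bound on $\rho$ |
|---|---|---|---|---|---|
| 8 | 2 | 2 × 4 | 4 × 2 | 2 × 1 | 4/3 |
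| 84 | 4 | 4 × 16 | 40 × 4 | 40 × 1 | 8/3 |

Client 1 owns one heavy label $j$ and all medium labels. Client 2 owns the rest. Their shares of the data are $p=(2/3,1/3)$.

The mean of $\log_k(\text{mass})$ is the same for both clients: $4/3$ in the first row and $12/11$ in the second. So the pooled forecast gives them equal losses, and every inequality-averse objective returns it (Lemma A.1). This forecast does not reveal $j$.

Averaged over $j$, any decoder correctly classifies mass at most $k$ of client 1. Always predicting $j$ correctly classifies mass $k^2$. Hence $\rho\ge2k/3$ for some $j$.

Zhang et al. (2023, Section 5.2) check PF by comparing PropFair with other fair FL algorithms, and note that this check is partial. On these instances it detects nothing, since all the objectives agree. Yet a constant classifier offers an average relative gain of at least 33% in the first case and 166% in the second.

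## 6 Related Work

Zhang et al. (2023) and Chaudhury et al. (2022) prove guarantees for the utility $M-f_i$. Martinez et al. (2020) identify Pareto-optimal models under cross-entropy and the Brier loss as posteriors of mixtures, a fact that we use throughout. Erraji et al. (2026) compare losses with local optima. Those optima are determined by $\mathcal F$, so Theorem 4.1 covers Pareto-optimal rules based on them.

Classical calibration theory relates surrogate risk to accuracy on one distribution (Bartlett et al., 2006). Lohaus et al. (2020) show that relaxed parity constraints can fail, and Song et al. (2026) study consistent surrogates for fairness-aware risks. Narasimhan et al. (2022) give consistent algorithms for functions of group confusion matrices. Their algorithms feed these matrices back into training, so our lower bounds do not apply to them.

The closest positive result is by Krishnaswamy et al. (2021). They maximize a Nash product over individual samples and guarantee each group its share of the data times the square of its best accuracy. The Cauchy–Schwarz step in Theorem 3.4 is of the same kind. Our lower bounds borrow the idea of hiding a good alternative among indistinguishable ones from distortion in voting (Boutilier et al., 2015), where Ebadian et al. (2022) study the ratio $\rho$. Facts about proper losses can be found in Gneiting and Raftery (2007). The pseudospherical loss is a rescaled reparametrization of generalized cross-entropy (Zhang and Sabuncu, 2018).

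We know of no earlier tight bound on PF in accuracy under surrogate training, even for cross-entropy.

## 7 Conclusions

For each admissible loss, one explicit number determines the best worst-case PF ratio of inequality-averse objectives up to a constant. PropFair attains it with a suitable baseline and decoder. Within this framework, improvements in order must therefore come from the loss. It remains open to find sharp constants, to prove upper bounds for restricted model classes, and to treat general weighting rules for other losses.

## Broader Impact Statement

Equal client losses do not certify proportionally fair accuracies, so audits should measure accuracy directly. Our guarantees concern the expected accuracy of randomized predictions, which may be unsuitable in some applications.

## References

- P. Bartlett, M. Jordan, J. McAuliffe. Convexity, classification, and risk bounds. *JASA*, 2006.
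- C. Boutilier, I. Caragiannis, S. Haber, T. Lu, A. Procaccia, O. Sheffet. Optimal social choice functions: A utilitarian view. *Artificial Intelligence*, 2015.
- B. R. Chaudhury, L. Li, M. Kang, B. Li, R. Mehta. Fairness in federated learning via core-stability. *NeurIPS*, 2022.
- S. Ebadian, A. Kahng, D. Peters, N. Shah. Optimized distortion and proportional fairness in voting. *EC*, 2022.
- B. Erraji, M. Perrot, A. Bellet. Loss gap parity for fairness in heterogeneous federated learning. arXiv:2603.29818, 2026.
- T. Gneiting, A. Raftery. Strictly proper scoring rules, prediction, and estimation. *JASA*, 2007.
- F. Kelly. Charging and rate control for elastic traffic. *European Transactions on Telecommunications*, 1997.
- A. Krishnaswamy, Z. Jiang, K. Wang, Y. Cheng, K. Munagala. Fair for all: Best-effort fairness guarantees for classification. *AISTATS*, 2021.
- T. Li, M. Sanjabi, A. Beirami, V. Smith. Fair resource allocation in federated learning. *ICLR*, 2020.
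- T. Li, A. Beirami, M. Sanjabi, V. Smith. Tilted empirical risk minimization. *ICLR*, 2021.
- M. Lohaus, M. Perrot, U. von Luxburg. Too relaxed to be fair. *ICML*, 2020.
- N. Martinez, M. Bertran, G. Sapiro. Minimax Pareto fairness: A multi objective perspective. *ICML*, 2020.
- B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.
- M. Mohri, G. Sivek, A. T. Suresh. Agnostic federated learning. *ICML*, 2019.
- H. Narasimhan et al. Consistent multiclass algorithms for complex metrics and constraints. arXiv:2210.09695, 2022.
- C. Song, Y. Yang, X. Chang, X. Lu, Y. Liu. Surrogate losses for fairness-aware classification: Fisher consistency and calibration. arXiv:2611.01613, 2026.
- G. Zhang, S. Malekmohammadi, X. Chen, Y. Yu. Proportional fairness in federated learning. *TMLR*, 2023. arXiv:2202.01666.
- Z. Zhang, M. Sabuncu. Generalized cross entropy loss for training deep neural networks with noisy labels. *NeurIPS*, 2018.

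## A Proofs

### A.1 Preliminaries

Let $S(q,y)=\ell_0-\ell(q,y)$. Properness gives $G(\eta)=\max_q\sum_y\eta_yS(q,y)$. Hence $G$ is convex and symmetric, $G(U)=0$, and $G(\eta)>0$ for $\eta\ne U$. In particular, $\delta>0$ and $G(Q_1)\le G(U_1)/C\le\delta$.

Applying properness to the uniform distribution on a nonempty set $A$ gives

$$
\sum_{y\in A}S(q,y)\le|A|\,G(U_{|A|})\le C\delta\qquad\text{for every } q.\tag{A.1}
$$

For positive weights $\lambda$, put

$$
\nu(x)=\sum_{i,y}\lambda_i\mathcal D_i(x,y),\qquad
\theta^\lambda_y(x)=\frac{\sum_i\lambda_i\mathcal D_i(x,y)}{\nu(x)} .
$$

By strict properness at each input, $\theta^\lambda$ is the unique minimizer of $\sum_i\lambda_if_i$.

**Lemma A.1 (equal losses).** *If $\theta^p$ gives all clients the same loss, it is the unique minimizer of every inequality-averse objective.*

*Proof.* Comparison with the uniform guess shows that the common loss is at most $\ell_0$. For $\theta\ne\theta^p$,

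$$
\Phi(f(\theta))\ge\sum_ip_if_i(\theta)>\sum_ip_if_i(\theta^p)=\Phi(f(\theta^p)).\qquad\square
$$

The next lemma makes the dual view of Zhang et al. (2023, Section 3.2) precise in our setting.

**Lemma A.2 (dual weights).** *Let $M=\ell_0+b$ with $b>0$, and let $v_i(\lambda)=M-f_i(\theta^\lambda)$. There is a $\lambda>0$ with $\lambda_iv_i(\lambda)=p_i$ for all $i$. For any such $\lambda$, the model $\theta^\lambda$ is the unique PropFair minimizer, and*

$$
\max_\theta\sum_i\lambda_i(M-f_i(\theta))=\sum_x\nu(x)\big(b+G(\theta^\lambda(x))\big)=1.\tag{A.2}
$$

*Proof.* For any $\lambda>0$, denote the maximum in (A.2) by $V(\lambda)$. It is attained at $\theta^\lambda$, which gives the first equality. The map $v$ is finite and continuous, and

$$
\langle v(\lambda),\lambda'-\lambda\rangle\le V(\lambda')-V(\lambda)\le\langle v(\lambda'),\lambda'-\lambda\rangle .
$$

Thus $\nabla V=v$. The uniform guess gives $V(\lambda)\ge b\sum_i\lambda_i$, so $V(\lambda)-\sum_ip_i\log\lambda_i$ attains its minimum on the positive orthant. At the minimum, $\lambda_iv_i=p_i$.

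Any such $\lambda$ has $V(\lambda)=1$. If $\theta\ne\theta^\lambda$ has all losses below $M$, then $\log z\le z-1$ yields

$$
\sum_ip_i\log\frac{M-f_i(\theta)}{v_i}\le\sum_i\lambda_i(M-f_i(\theta))-1<0.\qquad\square
$$

### A.2 Proof of Proposition 3.1

If $q_y>q_z>0$, then $\ell(q,y)<\ell(q,z)$. Indeed, comparing $q$ with the forecast that swaps these coordinates gives $(q_y-q_z)(\ell(q,y)-\ell(q,z))<0$.

Move $\eta$ along the segment from $(\frac25,\frac25,\frac15)$ to $(\frac12,\frac14,\frac14)$, with all other coordinates zero. The difference $\ell(\eta,2)-\sum_y\eta_y\ell(\eta,y)$ is negative at the start and positive at the end. It vanishes at an interior point, where $\eta_1>\eta_2>\eta_3$.

Take one input with this pooled distribution. Give label 2 to client 1, with $p_1=\eta_2\ge1/4$, and labels 1 and 3 to client 2. The losses are equal, so by Lemma A.1 the trained forecast is $\eta$. Argmax decoding predicts label 1. $\square$

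### A.3 Proof of Theorem 3.2

For $k\le\sqrt C$, put $\epsilon=k/C$, $t=k^2/C$ and $\sigma=S(Q_k,1)$. Then

$$
0\le\epsilon\sigma\le\delta.\tag{A.3}
$$

The upper bound is (A.1) with $A=[k]$. The lower bound follows from $0\le G(Q_k)\le(1-t)G(U)+t\sigma=t\sigma$.

Now let $k=\kappa$, and let $r$ attain the maximum defining $\delta$. The number $d=G(Q_k)-2\epsilon\sigma$ lies in $[-2\delta,\delta]$. Hence

$$
a_1:=\frac{d_+}{G(U_r)}\le\frac rC,\qquad a_2:=\frac{(-d)_+}{G(U_r)}\le2 .
$$

For each $j\in[k]$, define an instance with $p=(\frac12,\frac12)$ by the following label masses.

| | $x_0$ | $x_1$ | $x_2$ |
|---|---|---|---|
| $3\mathcal D_1$ | $(3-\epsilon-a_1)U$ | $a_1U_r$ | $\epsilon e_j$ |
| $3\mathcal D_2$ | $(2+\epsilon-a_2)U$ | $a_2U_r$ | $Q_k-\epsilon e_j$ |

All entries are nonnegative, and each row has total mass 3. The input $x_1$ is discarded if $d=0$.

The model $\theta^p$ forecasts $U$, $U_r$ and $Q_k$ at the three inputs. At this model,

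$$
3(\ell_0-f_1)=d_++\epsilon\sigma,\qquad 3(\ell_0-f_2)=(-d)_++G(Q_k)-\epsilon\sigma .
$$

These are equal by the choice of $d$, so Lemma A.1 proves part 1.

Neither the model nor the losses depend on $j$. The decoder thus returns the same $h$ on all $k$ instances. Choose $j$ with $h_j(x_2)\le1/k$. Then

$$
3u_1(h)\le\frac3C+\frac{a_1}r+\frac\epsilon k\le\frac5C .
$$

The classifier $h'$ that always predicts $j$ has $3u_1(h')\ge k/C$. Therefore $\rho(h)\ge\frac12\cdot\frac k5$. $\square$

### A.4 Proof of Theorem 3.3

Existence and uniqueness follow from Lemma A.2. Let $K=\kappa(b)$.

**Part I: labels outside the top $K$.** We claim that every forecast $q$ satisfies

$$
Cb\,q_y\le(K+2)\,(b+G(q))\qquad\text{for } y\notin\mathrm{Top}_K(q).\tag{A.4}
$$

Put $k=K+1\le C$, and sort $q$ in decreasing order. Average its first $k$ coordinates, and separately average the rest. The result is $\bar q=(1-t)U+tU_k$ for some $t\in[0,1]$. Convexity and symmetry give $G(\bar q)\le G(q)$. Also,

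$$
Cq_y\le Cq_k\le C\bar q_k\le1+Ct/k .
$$

If $t\le k^2/C$, then $Cq_y\le k+1$, and (A.4) holds.

Otherwise $k<\sqrt C$, so $G(Q_k)>b$ by the maximality of $K$. The point $Q_k$ is a mixture of $U$ and $\bar q$, with weight $k^2/(Ct)$ on $\bar q$. Hence $b<\frac{k^2}{Ct}G(q)$. It follows that $Cb\,q_y\le b+kG(q)$, which proves (A.4).

**Part II: upper bound.** By (A.1),

$$
\sum_y(M-\ell(q,y))_+\le Cb+C\delta\le2Cb,
$$

so the numbers in (3.1) sum to at most one. Take $\lambda$ from Lemma A.2, let $\theta=\theta^\lambda$, and let $h$ be the decoded classifier. The first term of (3.1) gives $u_i(h)\ge v_i/(3Cb)$, that is,

$$
p_i/u_i(h)\le3Cb\,\lambda_i .
$$

Fix $h'$. Split $u_i(h')$ according to whether the true label lies in $T_x=\mathrm{Top}_K(\theta(x))$. On $T_x$ we have $h'_y\le1\le3Kh_y$. These labels contribute at most $3K$ to $\sum_ip_iu_i(h')/u_i(h)$.

By (A.4) and (A.2), the other labels contribute at most

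$$
3Cb\sum_x\nu(x)\sum_{y\notin T_x}\theta_y(x)h'_y(x)
\le3(K+2)\sum_x\nu(x)\big(b+G(\theta(x))\big)=3(K+2).
$$

Thus $\rho(h)\le6K+6$.

**Part III: lower bound.** Let $\epsilon=K/C$ and $\sigma=S(Q_K,1)$. For $j\in[K]$, use two inputs $x_0,x_2$. Give client 1 the label masses $(1-\epsilon)U$ and $\epsilon e_j$, and client 2 the masses $\epsilon U$ and $Q_K-\epsilon e_j$.

Equal weights $\lambda$ produce the forecasts $U$ and $Q_K$. By (A.3),

$$
v_1=b+\epsilon\sigma\ge b,\qquad v_2=b+G(Q_K)-\epsilon\sigma>0,\qquad v_1+v_2\le3b .
$$

Set $p_i=v_i/(v_1+v_2)$, so that $p_1\ge1/3$. Lemma A.2, with $\lambda_1=\lambda_2=1/(v_1+v_2)$, shows that PropFair returns this model.

Nothing that the decoder sees depends on $j$. Choose $j$ with $h_j(x_2)\le1/K$. Then $u_1(h)\le2/C$, while always predicting $j$ gives client 1 at least $K/C$. Hence $\rho(h)\ge K/6$. $\square$

### A.5 Proof of Theorem 3.4

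**Lower bound.** Let $k=\lceil\sqrt C\rceil$. Use one input, with $k$ heavy labels of mass $k$ and $C-k$ light labels of mass 1. Client 1 owns a heavy label $j$ and all light labels, for a total mass of $C$. Client 2 owns the rest, and $p$ is proportional to the masses.

The decoder's input does not depend on $j$, and the average of $u_1(h)$ over $j$ is $1/C$. Always predicting $j$ gives client 1 accuracy $k/C$. So for some $j$,

$$
\rho(h)\ge p_1k=\frac{C}{C/k+k-1}\ge\frac{\sqrt C}2 .
$$

**Upper bound.** Let $\theta=\theta^p$, $\tau=C^{-5/8}$ and $\mu=C^{-1/8}$. Put $H_x=\{y:\theta_y(x)>\tau\}$. Let $w(x)$ be $\theta(x)$ conditioned on $H_x$, and let $h(x)=\frac12(U+w(x))$. If $H_x$ is empty, set $w(x)=0$ and $h(x)=U$.

Fix $h'$, and define

$$
m_i=\Pr_{\mathcal D_i}[y\in H_x],\qquad z_i=\mathbb E_{\mathcal D_i}[w_y(x)],\qquad
c_i=\mathbb E_{\mathcal D_i}\Big[\mathbf 1\{y\in H_x\}\frac{h'_y(x)}{w_y(x)}\Big].
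$$

Then $u_i(h)\ge\frac12(1/C+z_i)$ and $z_i\ge\tau m_i$. Since $\theta$ is the pooled posterior, $\sum_ip_ic_i\le\sum_ip_im_i\le1$.

Labels outside $H_x$ contribute at most $2C\tau=2C^{3/8}$ to the PF sum. By Cauchy–Schwarz, labels inside $H_x$ contribute at most $\sqrt{c_iz_i}$ to $u_i(h')$. To bound their effect, let $W$ be the total weight of clients with $m_i\le\mu$.

- For these clients, use $u_i(h)\ge\sqrt{z_i/C}$. They contribute at most
$$
\sum_{i:\,m_i\le\mu}p_i\sqrt{Cc_i}\le\sqrt{CW(1-W+\mu)}\le\tfrac12(1+\mu)\sqrt C .
$$
- For the others, use $u_i(h)\ge z_i/2$ and $z_i\ge\tau\mu$. They contribute at most
$$
2\sum_ip_i\sqrt{c_i/(\tau\mu)}\le2C^{3/8}.
$$

The three contributions sum to at most $\frac12\sqrt C+\frac92C^{3/8}$. $\square$

### A.6 Proof of Corollary 3.5 and equation (4.1)

By Theorems 3.2 and 3.3, the best price has order $\kappa$. Below, $t=k^2/C$ and $r_0=\lfloor C/2\rfloor$, so that $r_0/C\in[\frac13,\frac12]$. Every integer $k\le\sqrt C$ satisfies $k\le C/2$. Since $\kappa(b)\ge1$, rounding costs at most a factor of two.

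**Cross-entropy.** Here $G(q)$ equals $\log C$ minus the entropy of $q$. Thus $\delta=\max_r\frac rC\log\frac Cr\le1/e$, and taking $r=r_0$ gives $\delta\ge1/3$.

Let $T$ be a set of $k\le\sqrt C$ labels. The entropy of $q$ is at most $\log2+q(T)\log k+(1-q(T))\log C$. Therefore

$$
G(q)\ge\tfrac12\,q(T)\log C-\log2.\tag{A.5}
$$

Together with convexity, this gives $\frac t2\log C-\log2\le G(Q_k)\le t\log C$. For $b\ge\delta$, it follows that

$$
\kappa(b)\asymp\min\{\sqrt C,\sqrt{Cb/\log C}\}.
$$

This also proves (4.1).

**Brier loss.** Here $G(q)=\|q-U\|_2^2$. Thus $\delta=\frac1C(1-\frac1C)$ and $G(Q_k)=\frac{k^3}{C^2}(1-\frac kC)$. The inequality $G(Q_k)\le\delta$ holds if $k^3\le C$ and fails if $k^3>2C$.

**Pseudospherical loss.** Let $\beta=1-1/\alpha$. The loss is strictly proper by Hölder's inequality, and $G(q)=\|q\|_\alpha-C^{-\beta}$. Hence

$$
\delta=C^{-\beta}\max_r\big((r/C)^{1/\alpha}-r/C\big)\in\big[\tfrac15C^{-\beta},\,C^{-\beta}\big],
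$$

where the lower bound uses $r=r_0$ and $\alpha\ge2$. Monotonicity and convexity of the norm give

$$
tk^{-\beta}-C^{-\beta}\le G(Q_k)\le tk^{-\beta}.
$$

So $G(Q_k)\le\delta$ holds if $k^{1+1/\alpha}\le C^{1/\alpha}/5$, and fails if $k^{1+1/\alpha}>2C^{1/\alpha}$. This completes part 1.

**Part 2.** Since $G(U)=0$, we have $g(1/C)=0$. Subtracting a supporting line at $1/C$ leaves $G$ unchanged. We may therefore assume $g\ge0$, with $g$ nondecreasing on $[1/C,1]$. For every $r$,

$$
r^2g(1/r)+r(C-r)g(0)\le C\delta .
$$

Taking $r=r_0$ gives $Cg(0)\le5\delta$. Taking $r=\lfloor C/(2k)\rfloor\ge C/(4k)$ gives $g(2k/C)\le16k^2\delta/C$.

The first $k$ coordinates of $Q_k$ lie in $[1/C,2k/C]$. The others equal $(1-t)/C$, where $g$ is at most $tg(0)$ by convexity. Therefore

$$
G(Q_k)\le kg(2k/C)+Ct\,g(0)\le21k^3\delta/C ,
$$

which is at most $\delta$ when $k\le(C/21)^{1/3}$.

**Part 3.** The map $w_y(q)=q_y^\alpha/\|q\|_\alpha^\alpha$ is a bijection of $\Delta$, and $1-\ell(q,y)=w_y(q)^\beta$. Apply Lemma A.2 with $M=1$, and decode by $h=\beta\,w(\theta^\lambda)+(1-\beta)U$. The weighted AM–GM inequality gives $u_i(h)\ge C^{-1/\alpha}v_i$.

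Any classifier $h'$ equals $w(\theta')$ for some model $\theta'$. Since $z\le z^\beta$ on $[0,1]$, we have $u_i(h')\le1-f_i(\theta')$. By (A.2),

$$
\sum_ip_i\frac{u_i(h')}{u_i(h)}\le C^{1/\alpha}\sum_i\lambda_i(1-f_i(\theta'))\le C^{1/\alpha}.\qquad\square
$$

### A.7 Proof of Theorem 4.1

**Part I: upper bound.** Let $K=\lfloor R\rfloor$, so that $R/2\le K\le\sqrt C$. Apply Lemma A.2 with $b=1$. Jensen's inequality gives $u_i(h)\ge\frac12e^{-f_i}$. The function $z\mapsto e^z(1+\log C-z)$ increases up to $z=\log C$ and decreases afterwards. Under either hypothesis on $L$,

$$
\frac{p_i}{u_i(h)}\le2\lambda_ie^{f_i}(1+\log C-f_i)\le2\lambda_iR^2\log C .
$$

By (A.5), every $y\notin\mathrm{Top}_K(q)$ satisfies $q_y\le2(1+G(q))/(K\log C)$.

Split the labels as in Part II of Appendix A.4. The top $K$ labels contribute at most $2K$. By (A.2), the others contribute at most $4R^2/K$. The total is at most $10R$.

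**Part II: parameters for the lower bound.** If $R\le200$, give both clients the same single sample and use $\rho\ge1$. Otherwise $C\ge e^L\ge R^2/3>30$. Put

$$
\Lambda=1+\log C-L,\quad m=\Big\lfloor\frac{e^L}{30}\Big\rfloor,\quad N=\Big\lfloor\frac C5\Big\rfloor,\quad
k=\Big\lfloor\sqrt{\frac{m\Lambda}{8\log C}}\Big\rfloor .
$$

Let $\epsilon=k/m$ and $s=k^2/m$. From $m\ge e^L/60$, $N\ge C/10$ and $\Lambda\le2\log C$, we obtain

$$
k\ge R/44,\qquad \epsilon\le s\le\tfrac14,\qquad(1+2s)\log m\le\log m+\Lambda\le\log N.\tag{A.6}
$$

**Part III: instances with a common loss set.** Consider all instances with clients $A$ and $B$ that have three properties:

- their distributions on inputs $(x_0,x_1,x_2)$ are $\mu_A=(1-s-\epsilon,\epsilon,s)$ and $\mu_B=(1-s-\epsilon,s,\epsilon)$;
- they use disjoint labels;
- each has conditional label entropy $H=(1-\epsilon)\log m$ given the input.

Suppose that a model puts total probability $z_x$ on the labels that $A$ uses at $x$. Gibbs' inequality gives

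$$
f_A\ge H-\sum_x\mu_A(x)\log z_x,\qquad f_B\ge H-\sum_x\mu_B(x)\log(1-z_x).
$$

For every $z\in[0,1]^3$, both equalities hold at the model that mixes the two conditional label distributions with weights $z_x$ and $1-z_x$. So all these instances have the same loss set $\mathcal F$.

Swapping $x_1$ with $x_2$ and $z$ with $1-z$ exchanges the two bounds. Hence $\mathcal F$ is symmetric, and does not depend on which client plays the role of $A$.

By the same symmetry, the FedAvg model for $p=(\frac12,\frac12)$ gives equal losses. Comparison with $z\equiv\frac12$ shows that they are at most $H+\log2\le L$.

**Part IV: hiding a label.** Let $\lambda$ be the weights that the rule assigns to $\mathcal F$ and $p=(\frac12,\frac12)$. Give the role of $A$ to a client with the smaller weight, and put $\omega=\lambda_A/\lambda_B\in[0,1]$.

Take five disjoint blocks of $N$ labels. One block is used at $x_1$, and each client has a private block at $x_0$ and another at $x_2$. In the block for $x_1$, fix $k$ candidate labels and one spare label. For each candidate $j$, define the following instance.

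- At $x_1$, client $A$ has mass $\epsilon$ on $j$. Client $B$ has mass $\omega\epsilon$ on every other candidate, and the rest of its mass $s=k\epsilon$ on the spare label.
- Client $A$ is uniform on $m$ labels at each of $x_0$ and $x_2$. Client $B$ is uniform on $m$ labels at $x_2$.
- Let $E\le\log k$ be the label entropy of $B$ at $x_1$, which does not depend on $j$. At $x_0$, give $B$ a fixed label distribution with entropy
$$
E_0=\frac{(1-2\epsilon)\log m-sE}{1-s-\epsilon}.
$$

By (A.6), $0\le E_0\le(1+2s)\log m\le\log N$, so this distribution exists. Both conditional entropies equal $H$. The instance therefore has loss set $\mathcal F$, and the rule chooses $\lambda$. Each label occurs at only one input, so the clients share the distribution of the input given the label.

Client $B$ has positive weight and sees every input, so the minimizer of $\lambda_Af_A+\lambda_Bf_B$ is the posterior of the weighted mixture. In that mixture every candidate has mass $\lambda_A\epsilon$. The trained model and its losses are thus independent of $j$, and so is the decoded classifier $h$.

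Choose $j$ with $h_j(x_1)\le1/k$. Then $u_A(h)\le\epsilon/k+1/m=2/m$, while always predicting $j$ gives $A$ accuracy $k/m$. Hence $\rho(h)\ge k/4\ge R/200$. $\square$
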